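# The Sharp Null of No Direct Effect Can Be Exponentially Easier to Test Than the G-Null

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequentially randomized trial, the hypothesis that the first treatment has no direct effect on any subject is usually tested through one of its consequences, the direct-effect g-null. We show that this substitution can multiply the required sample size by a factor exponential in the number $K$ of later treatments. We study two arms, a known positive randomization rule on finite sets that depends on the current covariate, and additive alternatives with normal errors and a constant direct effect. In the worst case over covariate processes, the g-null requires $e^{KI+o(K)}$ subjects, where $I$ is the umlaut information of the rule. For the sharp null the exponent is at least $C$, the largest Chernoff information between two rows of the rule. It equals $C$, for every nonzero effect size, when the later treatments' contributions to the outcome are a nonzero multiple of their log randomization probabilities. It equals $I$ when there is no treatment-covariate interaction. The ratio $I/C$ can be arbitrarily large.

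## 1 INTRODUCTION

A trial assigns $n$ subjects to each of two arms, $A_0=0$ and $A_0=1$. At times $k=1,\dots,K$ a covariate $L_k$ is recorded, and a further treatment $A_k$ is drawn from a known distribution $W(\cdot\mid L_k)$. We call $W$ the design. A real outcome $Y$ is measured at the end. Write $\bar A_k=(A_1,\dots,A_k)$ and $\bar A=\bar A_K$, and likewise for the covariates.

There are two ways to say that $A_0$ has no direct effect. The *sharp null* $\mathcal S$ says that no subject's outcome depends on $A_0$ once $\bar A$ is fixed. It consists of the laws generated by

$$L_k=\ell_k(U,A_0,\bar A_{k-1}),\qquad Y=y(U,\bar A),\tag{1}$$

where the functions are arbitrary and the hidden variable $U$ is independent of all the randomization. The *direct-effect g-null* $\mathcal G$ says only that

$$F_0(\cdot\mid\bar a)=F_1(\cdot\mid\bar a)\quad\text{for every }\bar a,\tag{2}$$

where $F_i(\cdot\mid\bar a)$ is the G-computation distribution of $Y$ under the regime $(i,\bar a)$. We have $\mathcal S\subset\mathcal G$ (Robins, 1986).

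Robins and Wasserman (1997, Sec. 8) start from a causal graph of the form (1) and test it through (2). They use the weighted responses $t(Y,\bar A)/\prod_kW(A_k\mid L_k)$, whose means agree in the two arms under (2). They also give a structural nested model whose parameter vanishes exactly when (2) holds. For total effects the analogous step loses nothing, because the g-null and the sharp null allow the same observed laws. We ask how much it loses for direct effects.

Given a class of alternatives, let $n_s$ be the smallest $n$ for which some test rejects with probability at most .05 throughout $\mathcal S$ and at least .95 throughout the class. Define $n_g$ in the same way from $\mathcal G$. Then $n_s\le n_g$. No choice of weights or parameterization can do better than $n_g$ while keeping its level under (2).

In all our alternatives, every subject has the same nonzero direct effect, so both nulls are false. Nevertheless $n_g/n_s$ can be exponentially large.

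We shall often use the following bound. If a null law and an alternative are within total variation distance $x$ in each arm, then any test meeting the two error requirements has

$$n\ge .45/x.\tag{3}$$

### 1.1 An Example

The mechanism can be seen with $K=1$ and a continuous dose. The covariate $L$ takes four values. There are six drugs, one for each pair $j<j'$ of covariate values, and $A_1$ consists of a drug and a dose $x\in[0,1]$. For $0<\delta\le1/24$, put $b=\frac23(1-6\delta)\in[\frac12,\frac23)$ and use the design density

$$W(j,j',x\mid\ell)=\begin{cases}\delta+bx,&\ell=j,\\ \delta+b(1-x),&\ell=j',\\ \delta,&\text{otherwise.}\end{cases}$$

Under the alternative, $L$ is uniform in both arms and

$$Y=\psi A_0+\log W(A_1\mid L)+\varepsilon,$$

with $\varepsilon$ an independent standard normal error. Thus the design favors treatments that benefit the subject.

**Theorem 1** *In this example, for every $\psi\ne0$ there are $n_0$ and $\delta_0>0$, depending only on $\psi$, such that $n_s\le n_0$ and $n_g\ge .15/\delta$ for all $\delta\le\delta_0$.*

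**Proof of Theorem 1:** Modify the alternative only when the drug $\{j,j'\}$ does not contain $L$, an event of probability $3\delta$. On that event, draw $Y$ as if the subject were in the opposite arm and had a covariate chosen uniformly from $\{j,j'\}$. Each $F_i(\cdot\mid a_1)$ is now the equal mixture over both arms and both values $j,j'$. So (2) holds, and (3) gives the bound on $n_g$.

For the sharp null, put $Z=Y-\log W(A_1\mid L)$. Let $P_i$ denote probability in arm $i$, and set $\beta=P_0(|Z|>R)+P_1(|Z|>R)$. Suppose that $R>0$ and $\delta\le z_0=e^{-2R}/8$.

Consider a value of $U$ that gives different covariates $\ell,\ell'$ in the two arms. For the drug $\{\ell,\ell'\}$, the two design densities are $\delta+bz$ and $\delta+b(1-z)$. When $z\le z_0$, the first is below $e^{-2R}/4$ and the second exceeds $1/4$. The outcome $y(U,a_1)$ is common to the arms, so $|Z|>R$ in at least one of them. The smaller density integrates over these doses to at least $bz_0^2/2\ge e^{-4R}/256$. Hence such values of $U$ have probability at most $256e^{4R}\beta$. All other values of $U$ produce identically distributed data in the two arms. Therefore $\mathcal S$ implies

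$$|P_1(Z>0)-P_0(Z>0)|\le256e^{4R}\beta.\tag{4}$$

Under the alternative, the left side is $d=|\Phi(\psi)-\frac12|>0$. Take $n=\lceil e^{5R}\rceil$. Reject when every subject has $|Z|\le R$ and the two proportions with $Z>0$ differ by more than $d/2$.

A null law with $\beta\ge R/n$ is rejected with probability at most $e^{-R}$. For any other null law, the right side of (4) is at most $256Re^{-R}$. Under the alternative, $n\beta\to0$ as $R\to\infty$, by the normal tail bound. Chebyshev's inequality now shows that both error probabilities tend to zero, uniformly in $\delta\le\min(z_0,1/24)$. Fixing a large $R$ completes the proof. ∎

### 1.2 Earlier Work

Equation (2) is also known as the Verma constraint (Verma and Pearl, 1991). Thams et al. (2023) test it by resampling, and Wei (2026) develops efficient inference in models defined by such equalities. For comparing the mean outcomes of two policies, Wang (2026) gives instance-optimal sample sizes, which can be exponential in the horizon. These works concern hypotheses or models stated in terms of G-computation distributions.

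It is well known that hidden-variable models such as (1) also imply inequalities (Bell, 1964; Pearl, 1995; Evans, 2012; Richardson and Rotnitzky, 2014). Kwon and Roth (2024) use inequalities to test a sharp null of full mediation. We know of no earlier determination of how such inequalities change the sample size exponent against an effect that already violates (2).

Several of our ideas come from channel coding. Regard $W$ as a channel and $A_0$ as a message. Then (1) describes a code with shared randomness and feedback, while (2) also admits non-signalling codes (Matthews, 2012). The pattern of drugs in Sec. 1.1 is a channel of Cubitt et al. (2011), to which we have added doses. The two exponents below are the zero-rate non-signalling exponent (Girardi et al., 2025) and the two-message exponent, which feedback does not improve (Berlekamp, 1964; Hayashi, 2009). Theorem 2(i) and the lower bound in Theorem 2(ii) adapt these ideas.

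The coding results concern nearly certain recovery of the message, whereas a small shift in a noisy outcome reveals little about $A_0$. Indeed, Theorem 2(iii) shows that a gap between coding exponents need not give any gap between testing exponents. Our main contribution is an inequality, Theorem 4, through which treatment-covariate interaction yields an exponential gap at every nonzero effect size.

## 2 THE TWO EXPONENTS

From now on, covariates and later treatments take values in finite sets $\mathcal L$ and $\mathcal A$, and all entries of $W$ are positive. Write $W_\ell=W(\cdot\mid\ell)$, and let $D$ denote Kullback–Leibler divergence. Define

$$I=\min_q\max_\ell D(q\|W_\ell),\qquad C=\max_{\ell,\ell'}\min_q\max\{D(q\|W_\ell),D(q\|W_{\ell'})\}.$$

Clearly $C\le I$. We need two standard facts.

First, by the minimax theorem, $I=\max_p\min_q\sum_\ell p(\ell)D(q\|W_\ell)$. This is the umlaut information of Girardi et al. (2025). Fix a maximizer $p^*$ and put $\phi(a)=\sum_\ell p^*(\ell)\log W(a\mid\ell)$. The corresponding minimizer $q^*$ is unique, and

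$$q^*(a)=e^{I+\phi(a)},\qquad D(q^*\|W_\ell)\le I\quad\text{for all }\ell.\tag{5}$$

Second, the inner minimum in $C$ is the Chernoff information

$$-\min_{0\le s\le1}\log\sum_aW_\ell(a)^sW_{\ell'}(a)^{1-s}.$$

For distinct rows, it is attained at $q_s\propto W_\ell^sW_{\ell'}^{1-s}$ with the minimizing $s=s^*$. The mean of $\log(W_\ell/W_{\ell'})$ under $q_s$ is positive for $s>s^*$ (Cover and Thomas, 2006, Sec. 11.9).

Fix $\psi\ne0$ and a function $m$ on $\mathcal L\times\mathcal A$. Our class of alternatives $\mathcal P(m,\psi)$ consists of the laws generated by

$$L_k=\ell_k(U,\bar A_{k-1}),\qquad Y=\psi A_0+\sum_{k=1}^Km(L_k,A_k)+\varepsilon(U),\tag{6}$$

with $\varepsilon(U)$ standard normal. The covariates may respond to $A_1,A_2,\dots$ and may be confounded with the outcome. Every subject has direct effect $\psi$. Tests may be tuned to $m$ and $\psi$, but they must keep their level over the whole nonparametric null.

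The distance between the outcome model and the design is measured by

$$\eta=\inf_{\lambda\ne0,\ b(\cdot)}\ \max_{\ell,a}\,\bigl|\lambda m(\ell,a)+b(a)-\log W(a\mid\ell)\bigr|.$$

All limits are taken as $K\to\infty$ with $W,m,\psi$ fixed.

**Theorem 2** *For the alternatives $\mathcal P(m,\psi)$:*

*(i) $n_g=e^{KI+o(K)}$.*

*(ii) $.45\,e^{KC}\le n_s\le e^{K\min(I,\,C+4\eta)+o(K)}$. In particular, $n_s=e^{KC+o(K)}$ when $\eta=0$.*

*(iii) If $m(\ell,a)=m_1(\ell)+m_2(a)$, then $n_s=e^{KI+o(K)}$.*

**Example:** Let $\mathcal L=\mathcal A=\{1,\dots,N\}$. Take $W(a\mid\ell)\propto e^{\kappa1\{a=\ell\}}$ and $m(\ell,a)=\theta1\{a=\ell\}$, with $\kappa,\theta\ne0$. Then $\eta=0$, and symmetry gives

$$e^I=\frac{e^\kappa+N-1}{Ne^{\kappa/N}},\qquad e^C=\frac{e^\kappa+N-1}{2e^{\kappa/2}+N-2}.$$

For $N\ge3$, the inequality of arithmetic and geometric means gives $C<I$. With four drugs, and probability $3/4$ for the drug matched to the covariate,

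$$n_g=(\sqrt3)^{K+o(K)},\qquad n_s=(3/2)^{K+o(K)}.$$

With $N=3$ and $\kappa\to-\infty$, so that each covariate value contraindicates one drug, $I\to\infty$ while $C<\log2$. Hence no fixed power of $n_s$ bounds $n_g$.

Part (ii) gives an exponential gap on the open set of pairs $(W,m)$ with $4\eta<I-C$. The next theorem shows that the outcome model need not be close to the design at all. Call $m$ a *pure interaction* if $\sum_aq^*(a)m(\ell,a)=0$ for every $\ell$.

**Theorem 3** *Suppose that $C<I$ and $|\mathcal A|\ge\max(4,|\mathcal L|)$. Take the single alternative (6) in which the $L_k$ are independent with law $p^*$ and independent of $\varepsilon$. For Lebesgue-almost every pure interaction $m$, and every $\psi\ne0$,*

$$\limsup K^{-1}\log n_s<I=\lim K^{-1}\log n_g.$$

**Remark:** For a dichotomous covariate $C=I$, so no improvement in the exponent is possible. For general $m$ we do not determine the exact exponent of $n_s$. We have not optimized the $o(K)$ terms, which may dominate in short trials.

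## 3 NULL LAWS THAT IMITATE A DIRECT EFFECT

This section proves the lower bounds. In each case we choose an alternative in which $\bar L$ is drawn in advance from a law $p$, independently of $\varepsilon$. Write $w(\bar a\mid\bar\ell)=\prod_kW(a_k\mid\ell_k)$. The letter $c$ denotes positive constants that do not depend on $K$.

**Lemma 1:** *Let $p$ be the product law $(p^*)^K$, or that law conditioned on a most probable vector of counts. Fix $\omega\in(0,1)$. For large $K$ there is a function $g(\bar\ell,\bar a)\in[0,1]$ such that $\sum_{\bar\ell}p(\bar\ell)g(\bar\ell,\bar a)=\omega$ for every $\bar a$, and*

$$\sum_{\bar\ell,\bar a}p(\bar\ell)\,w(\bar a\mid\bar\ell)\,\{1-g(\bar\ell,\bar a)\}\le e^{-KI+K^{2/3}}.\tag{7}$$

**Proof of Lemma 1:** Let $\Lambda_{\bar a}$ be the set of $\bar\ell$ with $\log w(\bar a\mid\bar\ell)\le\sum_k\phi(a_k)+K^{2/3}$. By Hoeffding's inequality, its complement has product probability at most $e^{-cK^{1/3}}$. The conditioning multiplies this by at most $(K+1)^{|\mathcal L|}$. So for large $K$ we may set $1-g=(1-\omega)1_{\Lambda_{\bar a}}/p(\Lambda_{\bar a})$. The sum in (7) is then at most $e^{K^{2/3}}(\sum_ae^{\phi(a)})^K$, and (5) finishes the proof. ∎

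**Lower bound on $n_g$ in Theorems 2 and 3:** Take the product law and $\omega=1/2$. Let $P_i(\cdot\mid\bar\ell,\bar a)$ be the outcome law under the alternative, and put

$$M_i(\cdot\mid\bar a)=2\sum_{\bar\ell}p(\bar\ell)g(\bar\ell,\bar a)P_i(\cdot\mid\bar\ell,\bar a).$$

Replace the outcome law in arm $i$ by $gP_i+(1-g)M_{1-i}$. The G-computation distribution becomes $(M_0+M_1)/2$ in both arms, so the new law lies in $\mathcal G$. Its distance from the alternative is bounded by (7). Apply (3). ∎

**Lower bound in Theorem 2(iii):** Take the conditioned law. Then $\sum_km(L_k,a_k)$ is a function $S(\bar a)$ of the treatments alone. Decompose

$$N(\psi i,1)=\omega H+(1-\omega)H_i,\qquad i=0,1,$$

where $\omega\in(0,1)$ is the overlap of the two normal densities. Let $U$ consist of independent variables $\bar L^0,\bar L^1\sim p$, uniform variables $\xi_0,\xi_1$, and $Z\sim H$, $Z_0\sim H_0$, $Z_1\sim H_1$. Arm $i$ displays the covariates $\bar L^i$.

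Say that arm $j$ is *flagged* at $\bar a$ if $\xi_j\le g(\bar L^j,\bar a)$. Set $y(U,\bar a)=S(\bar a)+Z_j$ if $j$ is the only flagged arm, and $y(U,\bar a)=S(\bar a)+Z$ otherwise. This law lies in $\mathcal S$.

In arm $i$, condition on $(\bar L^i,\bar A)$ and on $i$ being flagged. The other arm is flagged with probability $\omega$, so $Y-S(\bar A)$ is exactly $N(\psi i,1)$. The distance from the alternative is therefore at most the probability that $i$ is unflagged, which is bounded by (7). Apply (3). ∎

**Lower bound in Theorem 2(ii):** Let $\ell,\ell'$ attain $C$. Under the alternative, a fair coin decides whether all covariates equal $\ell$ or all equal $\ell'$. For the null, include the coin in $U$, and let arm 0 display the selected sequence and arm 1 the other one.

Given $\bar a$, find the arm whose sequence gives $\bar a$ the larger design probability, breaking ties in favor of arm 0. Let $y(U,\bar a)$ be the outcome (6) computed for that arm and its sequence. In either arm, the wrong arm is chosen with probability at most

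$$\sum_{\bar a}\min\Bigl\{\prod_kW_\ell(a_k),\prod_kW_{\ell'}(a_k)\Bigr\}\le e^{-KC},$$

since $\min(x,y)\le x^sy^{1-s}$. Apply (3). ∎

## 4 AN INEQUALITY FOR TRUNCATED WEIGHTS

The laws just constructed hide their departure from the alternative on rare histories. We now show that the sharp null limits what can be hidden there.

Let $V(a\mid\ell)$ be a second positive design. The case $V=W$ suffices for Theorem 2. Call a positive distribution $q$ *admissible* for $(\ell,\ell')$ if either $V_\ell=V_{\ell'}$ or $\sum_aq(a)\log\{V_\ell(a)/V_{\ell'}(a)\}>0$. Put

$$C_V=\max_{\ell,\ell'}\ \inf_{q\text{ admissible}}\ \max\{D(q\|W_\ell),D(q\|W_{\ell'})\}.$$

Taking $q_s$ with $s\downarrow s^*$ shows that $C_W=C$.

Write $w_k=\prod_{j\le k}W(A_j\mid L_j)$, and define $v_k$ from $V$ in the same way. Given $r>C_V$, $R>0$ and a positive function $t$, define

$$T=\frac{t(Y,\bar A)}{v_K},\qquad G=\{|\log T|\le R\},$$

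$$J=\{v_k\le e^{kr+K^{2/3}}w_k\text{ for all }k\le K\},\qquad X=\frac{v_K}{w_K}1_{G\cap J}.$$

The product $XT$ is the weighted response of Robins and Wasserman, set to zero outside $G\cap J$. The following quantities depend only on the observed law:

$$\mu_i=E_i(XT),\qquad\beta=\sum_{i=0}^1P_i(G^c),\qquad\zeta=\sum_{i=0}^1(1-E_iX).$$

**Theorem 4** *There are $c$ and $K_0$, depending only on $V$, $W$ and $r>C_V$, such that for $K\ge K_0$, all $R$ and $t$, and every law in $\mathcal S$,*

$$|\mu_0-\mu_1|\le c\,e^{3R}\bigl(\zeta+e^{Kr+2K^{2/3}}\beta\bigr).\tag{8}$$

The proof uses the following lemma, proved in Appendix 1. A *covariate rule* specifies each $\ell_k$ as a function of $\bar a_{k-1}$.

**Lemma 2:** *Let $r>C_V$. There is $c_0>0$ such that, for all large $K$, all $0\le j\le K$, and any two covariate rules with design products $w^0,v^0$ and $w^1,v^1$,*

$$\sum_{\bar a_j}\min(w_j^0,w_j^1)\,1\{v_j^0\ge v_j^1\}\ge c_0\,e^{-jr-K^{2/3}}.$$

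**Proof of Theorem 4:** Under (1), each value of $U$ determines a covariate rule for each arm. A superscript $i$ marks a quantity evaluated with the rule for arm $i$, and we drop the subscript $K$. Let $\int$ denote summation over $\bar a$ followed by expectation over $U$. Then $\int v^i=1$, and $t=t\{y(U,\bar a),\bar a\}$ is the same in both arms. With $H^i=G^i\cap J^i$,

$$\mu_i=\int_{H^i}t,\qquad\beta=\sum_i\int_{(G^i)^c}w^i,\qquad\zeta=\sum_i\int_{(H^i)^c}v^i.$$

Let $B=\{v^0>e^{2R}v^1\}$. Since $t\le e^Rv^0$ on $H^0$,

$$\mu_0-\mu_1\le\int_{H^0\setminus H^1}t\le e^R\int_Bv^0+e^{3R}\zeta.\tag{9}$$

On $B$, the numbers $t/v^0$ and $t/v^1$ cannot both lie in $[e^{-R},e^R]$. Hence

$$\int_B\min(w^0,w^1)\le\beta.\tag{10}$$

It remains to pass from (10) to the integral in (9). Let $\tau$ be the first $k$ with $v_k^0>e^{2R}v_k^1$. Write $\sum_h$ for summation over the stopped histories $h=\bar a_\tau$ with $\tau\le K$, followed by expectation over $U$. Every path in $B$ extends such a history. One step multiplies $v^0_k/v^1_k$ by at most $1/\min V$, so

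$$\int_Bv^0\le\sum_hv_\tau^0\le\frac{e^{2R}}{\min V}\sum_hv_\tau^1.\tag{11}$$

Call $h$ *regular* if $v_\tau^i\le e^{\tau r+K^{2/3}}w_\tau^i$ for both $i$. If this fails for some $i$, every continuation of $h$ lies outside $J^i$. Because $v_\tau^1\le v_\tau^0$, the irregular histories contribute at most $\zeta$ to $\sum_hv_\tau^1$.

For a regular history,

$$\min(w_\tau^0,w_\tau^1)\ge e^{-\tau r-K^{2/3}}v_\tau^1.$$

Apply Lemma 2 to the remaining $K-\tau$ steps. Every continuation counted by the lemma lies in $B$. So (10) gives

$$\beta\ge c_0\,e^{-Kr-2K^{2/3}}\sum_{h\text{ regular}}v_\tau^1.$$

Thus $\sum_hv_\tau^1\le\zeta+c_0^{-1}e^{Kr+2K^{2/3}}\beta$. Substituting in (11) and (9) bounds $\mu_0-\mu_1$. Exchanging the arms bounds $\mu_1-\mu_0$. ∎

**Remark:** When $V=W$, the event $J$ is certain and $\zeta=\beta$. Then (8) bounds the bias caused by truncation in terms of the frequency of truncation, which can be observed.

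## 5 THE TESTS

Hats denote sample versions of $\mu_i$ and $\zeta$. All bounds below are uniform over the relevant null and class of alternatives.

### 5.1 A Test of the G-Null

Let $M=\prod_kq^*(A_k)/W(A_k\mid L_k)$, and let $\tilde Y$ be $Y$ clipped to $[-K^2,K^2]$. Following the truncation argument of Chatterjee and Diaconis (2018), we compare the two arms' averages of

$$M\tilde Y\,1\{M\le e^{KI+K^{2/3}}\}.$$

Weighting by $M$ gives expectations in the trial that assigns every $A_k$ from $q^*$. In that trial $\log M$ has bounded increments, with conditional means at most $I$ by (5). By Azuma's inequality, the indicator fails with probability at most $e^{-cK^{1/3}}$.

The difference between the two expectations is therefore $o(1)$ under (2) and $\psi+o(1)$ under (6). The second moments are at most $K^4e^{KI+K^{2/3}}$. Reject when the averages differ by more than $|\psi|/2$. By Chebyshev's inequality, $n=\lceil K^5e^{KI+K^{2/3}}\rceil$ suffices for large $K$.

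Since $n_s\le n_g$, this completes parts (i) and (iii) of Theorem 2, the bound with exponent $I$ in part (ii), and the statement about $n_g$ in Theorem 3.

### 5.2 A Test of the Sharp Null

**Proof of the remaining bound in Theorem 2(ii):** Choose $\lambda\ne0$ and $b$, and let $\eta'$ be the resulting maximum in the definition of $\eta$. Fix $r>C$ and $\gamma>0$. Take $V=W$ and

$$t=e^{\lambda y+\sum_kb(a_k)},\qquad R=\eta'K+K^{3/5},\qquad n=\lceil e^{K(r+4\eta'+\gamma)}\rceil.$$

Put $d=|e^{\lambda\psi}-1|e^{-\eta'K}$. Reject when every subject lies in $G$ and $|\hat\mu_0-\hat\mu_1|>d/2$. Under any law, $\hat\mu_i$ has standard deviation at most $e^R/\sqrt n=o(d)$.

A null law with $\beta\ge K/n$ is rejected with probability at most $e^{-n\beta}\le e^{-K}$. For every other law in $\mathcal S$, (8) gives

$$|\mu_0-\mu_1|\le e^{-\eta'K-\gamma K+o(K)}=o(d).$$

So the level tends to zero.

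Under (6), $\log T=\lambda\psi A_0+\lambda\varepsilon+\xi$, where $|\xi|\le\eta'K$ and $(\varepsilon,\xi)$ has the same law in both arms. Hence $E_1T=e^{\lambda\psi}E_0T$ and $E_0T\ge e^{-\eta'K}$, which gives $|E_1T-E_0T|\ge d$.

Also, $\beta\le e^{-cK^{6/5}}$ for large $K$, and $E_iT^2\le e^{O(K)}$. It follows that $n\beta\to0$. By the Cauchy–Schwarz inequality, $|\mu_0-\mu_1|\ge(1-o(1))d$. So the power tends to one. Letting $r\downarrow C$, $\eta'\downarrow\eta$ and $\gamma\downarrow0$ finishes the proof. ∎

### 5.3 General Interactions

When $\eta$ is large, we first reweight to a design that does match the outcome model. The following lemma, proved in Appendix 2, supplies one at an exponential cost below $I$.

**Lemma 3:** *Under the conditions of Theorem 3, for almost every pure interaction $m$ there is a positive design $V(a\mid\ell)=q(a)e^{\lambda m(\ell,a)}$, with $\lambda\ne0$, such that*

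$$C_V<I\qquad\text{and}\qquad\sum_\ell p^*(\ell)D(V_\ell\|W_\ell)<I.$$

**Proof of Theorem 3:** Choose $r$ larger than both left sides in Lemma 3, and $\gamma>0$, with $r+\gamma<I$. Take

$$t=e^{\lambda y}\prod_kq(a_k),\qquad R=K^{3/5},\qquad n=\lceil e^{K(r+\gamma)}\rceil.$$

Put $d=e^{\lambda^2/2}|e^{\lambda\psi}-1|$. Reject when every subject lies in $G$, $\hat\zeta\le e^{-4R}$, and $|\hat\mu_0-\hat\mu_1|>d/2$.

Under any law, $E_iX\le1$, $X\le e^{Kr+K^{2/3}}$ and $XT\le e^RX$. So $\hat\zeta$ and $\hat\mu_i$ have standard deviations at most $e^{-\gamma K/2+o(K)}$.

A null law with $\beta\ge K/n$ or $\zeta>2e^{-4R}$ is therefore rejected with probability $o(1)$. For every other law in $\mathcal S$, (8) gives $\mu_0-\mu_1\to0$. So the level tends to zero.

Under the alternative, $T=e^{\lambda\psi A_0+\lambda\varepsilon}$. Thus $G^c$ has probability at most $e^{-cK^{6/5}}$ under either design, and $n\beta\to0$. Weighting by $v_K/w_K$ gives expectations in the trial run with design $V$. In that trial, $\log(v_k/w_k)-kr$ is a random walk with bounded steps and negative drift. An exponential supermartingale bounds the probability of $J^c$ by $e^{-cK^{2/3}}$.

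It follows that $\zeta=o(e^{-4R})$ and $\mu_i\to e^{\lambda\psi i+\lambda^2/2}$. So the power tends to one. ∎

## Appendix 1: Proof of Lemma 2

For each ordered pair $(\ell,\ell')$, choose an admissible $q_{\ell\ell'}$ with both divergences at most $r$. Generate treatments by drawing $a_k$ from $q_{\ell_k^0\ell_k^1}$, where $\ell_k^i$ is given by rule $i$. Let $\pi$ be the resulting law of $\bar a_j$.

Put $\Delta_k=\log\{V(a_k\mid\ell_k^0)/V(a_k\mid\ell_k^1)\}$. Call a step *active* if the two rows of $V$ differ. Inactive steps have $\Delta_k=0$, and active steps have positive conditional mean. There are finitely many pairs, so there are $s,x,c_1>0$ such that at every active step, given the past,

$$Ee^{-s\Delta_k}\le1,\qquad\Pr(\Delta_k\ge x)\ge c_1.$$

If no step is active, then $v_j^0=v_j^1$. Otherwise, the first active step gains at least $x$ with probability at least $c_1$. By the maximal inequality for nonnegative supermartingales, the later steps lose $x$ or more with probability at most $e^{-sx}$. Hence

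$$\pi(v_j^0\ge v_j^1)\ge c_1(1-e^{-sx})=:2c_0.$$

The increments of $\log(\pi/w_j^i)$ are bounded and have conditional means at most $r$. By Azuma's inequality, $\pi\le e^{jr+K^{2/3}}\min(w_j^0,w_j^1)$ outside a set of $\pi$-probability at most $2e^{-cK^{1/3}}$. For large $K$ this probability is below $c_0$. Summing over the paths on which both inequalities hold proves the lemma. ∎

## Appendix 2: Proof of Lemma 3

Regard $m_\ell=m(\ell,\cdot)$ and $\sigma_\ell=\log(q^*/W_\ell)$ as vectors in $\mathbb R^{\mathcal A}$, and fix $\ell_1\in\mathcal L$. Almost every pure interaction has the following properties.

(a) The vectors $\mathbf 1$ and $m_\ell-m_{\ell_1}$, for $\ell\ne\ell_1$, are linearly independent.

(b) For $\ell\ne\ell'$, the vector $m_\ell-m_{\ell'}$ is outside the span of $\mathbf 1,\sigma_\ell,\sigma_{\ell'}$.

(c) $\sum_{\ell,a}p^*(\ell)q^*(a)m(\ell,a)\sigma_\ell(a)\ne0$.

Indeed, the rows $m_\ell$ range freely over a hyperplane that does not contain $\mathbf 1$. Its dimension is at least $|\mathcal L|-1$, which gives (a). Its dimension is also at least three, and the span in (b) meets it in dimension at most two, which gives (b). Finally, $I>0$ implies that some $\sigma_\ell$ with $p^*(\ell)>0$ is nonconstant. So the linear form in (c) does not vanish identically on pure interactions.

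**Construction of $V$.** For $h\perp\mathbf 1$, consider the equations

$$\lambda^{-1}\sum_a\{q^*(a)+h(a)\}\{e^{\lambda m(\ell,a)}-e^{\lambda m(\ell_1,a)}\}=0,\qquad\ell\ne\ell_1.$$

The left sides extend smoothly to $\lambda=0$, where they equal $\langle h,m_\ell-m_{\ell_1}\rangle$. By (a), this linear map of $h$ is onto. The implicit function theorem gives a smooth solution $h_\lambda$ with $h_0=0$.

The rows $(q^*+h_\lambda)e^{\lambda m_\ell}$ then have a common sum $z(\lambda)$, with $z(0)=1$ and $z'(0)=0$. Dividing by $z(\lambda)$ gives, for small $\lambda$, a positive design $V^\lambda$ of the required form.

**The average divergence.** Let $f(\lambda)=\sum_\ell p^*(\ell)D(V^\lambda_\ell\|W_\ell)$, and let $\dot h$ be the derivative of $h_\lambda$ at zero. Then $f(0)=I$ and

$$f'(0)=\sum_\ell p^*(\ell)\,\langle\dot h+q^*m_\ell,\ \sigma_\ell\rangle.$$

By (5), $\sum_\ell p^*(\ell)\sigma_\ell=I\mathbf 1$, so the term in $\dot h$ vanishes. By (c), $f'(0)\ne0$. Choose a small $\lambda\ne0$ with $f(\lambda)<I$, and put $V=V^\lambda$.

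**The bound on $C_V$.** For $\ell=\ell'$, the distribution $W_\ell$ is admissible and both divergences vanish. For $\ell\ne\ell'$, let $q'$ have divergence at most $C$ from both $W_\ell$ and $W_{\ell'}$. By (b), there is a vector $u$ orthogonal to $\mathbf 1,\sigma_\ell,\sigma_{\ell'}$ such that $e=q'-q^*+u$ satisfies

$$\langle e,\lambda(m_\ell-m_{\ell'})\rangle>0.$$

The function $\log(V_\ell/V_{\ell'})=\lambda(m_\ell-m_{\ell'})$ has mean zero under $q^*$. So $q^*+xe$ is admissible for small $x>0$.

Let $j\in\{\ell,\ell'\}$. If $D(q^*\|W_j)<I$, the inequality persists for small $x$. Otherwise $D(q^*\|W_j)=I$ by (5), and convexity bounds the derivative of $D(q^*+xe\|W_j)$ at zero:

$$\langle e,\sigma_j\rangle=\langle q'-q^*,\sigma_j\rangle\le D(q'\|W_j)-I\le C-I<0.$$

So both divergences are below $I$ for small $x>0$. There are finitely many pairs, and hence $C_V<I$. ∎
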